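# An instance-optimal adaptive neighborhood rule for classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a classifier that grows a neighborhood around each query until the vote inside it is significant, while capping the vote that any part of the neighborhood may cast. On the $D$-dimensional torus, with a marginal density bounded above and below, this rule is instance-optimal among all learning algorithms. For every measurable regression function $\eta$, its excess risk is within a polylogarithmic factor of the best that can be guaranteed by a learner who is told $\eta$ up to a slight deformation of the space, added label noise, and the names of the two classes. There is no smoothness or margin assumption, and no additive error term.

Both risks are determined by a transport quantity that we call the "hidden mass" of $\eta$. Nearest neighbor voting can miss this benchmark by a polynomial factor, even with the best $k$ at every query. The lower bound rests on a general fact about detection: a small random deformation conceals any signal that is too weak to be seen in a single ball.

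## 1 Introduction

We study a classification rule that picks the size of its neighborhood separately for each query. The neighborhoods of $x$ are the dyadic cubes containing it. Each cube adds up the votes of its subcubes, starting from the $\pm1$ labels of the $n$ training points. A cube with $k$ points is significant if its total exceeds roughly $\sqrt{k\log n}$ in absolute value, and the smallest significant cube around $x$ decides the prediction. So far this is a version of the adaptive nearest neighbor rule (AKNN) of Balsubramani, Dasgupta, Freund and Moran [BDFM19]. The new ingredient is a cap: a significant cube passes to its parent only as many votes as it needed to become significant.

We ask whether such a rule can be optimal for each individual distribution, in competition with *all* learning algorithms. Taken literally this is impossible, since a competitor may have one Bayes classifier built in. We therefore tell the competitor the function $\eta(x)=\mathbb E(Y\mid X=x)$ and then let an adversary do three things: deform the space, changing no distance by more than (say) one percent; add label noise wherever it likes; and swap the class names. The competitor still knows the shapes, sizes and arrangement of the two classes at every scale, up to that distortion. Our main result is that this knowledge is worth at most a polylogarithmic factor, whatever $\eta$ may be (Theorem 1).

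To see why a cap helps, picture small noise-free negative islands in a noisy, slightly positive sea. Any ball large enough to reveal the sign of the sea contains islands, and they outvote it. No choice of radius repairs this. With a cap, an island decides its own label and has little further influence, so the weak evidence in the sea can accumulate.

The analysis gives a formula for the difficulty of each $\eta$. Match positive mass with negative mass, allowing no ball to send far away more than it could conceal in sampling noise. The largest amount that can be matched is the *hidden mass* $H_n(\eta)$. Up to logarithmic factors, our rule loses at most this much, and the adversary can make every rule lose at least this much.

### 1.1 Relation to other work on optimality in nonparametric estimation

Optimality in nonparametric classification usually means minimax optimality over a class with a few parameters. Such results cover Hölder and margin conditions [AT07], box-counting boundaries [SN06], tail conditions on the marginal [ZL19], and Besov-type classes [BCDD14, XGT26]. Their lower bounds construct hard members of the class, and say little about a given member.

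Chaudhuri and Dasgupta [CD14] prove upper and lower bounds that depend on the individual distribution, but their lower bound concerns the $k$-NN rule. In [BDFM19] each query receives an *advantage*: roughly, the largest value of $p\gamma^2$ over suitable balls around it, where $p$ is the mass of the ball and $\gamma$ its bias. AKNN is shown to be correct once $n$ exceeds about the reciprocal of the advantage. That paper calls its rates instance-optimal, but gives no lower bound against other algorithms. We show that $p\gamma^2$ does govern what any algorithm can learn, and also that AKNN itself falls short of the resulting benchmark.

The closest precedents for our benchmark concern discrete distributions, where the competitor knows the truth up to a permutation of the alphabet [OS15, VV16]. Here deformations take the place of permutations. Also related are the local minimax theory for convex functions [CL15] and Donoho's theorem that thresholding in an unconditional basis is nearly minimax [Don93]. We know of no earlier classifier with a multiplicative guarantee of this kind for every measurable $\eta$.

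Several of our tools are borrowed. Square-root penalties on dyadic cells appear in [SN06], where every leaf is charged; we charge only changes of label. Clipped messages are a standard way to minimize total variation on a tree [KPR16]. The lower bound uses the second moment method [IS03]. Its random deformation is modeled on the unpredictable paths of [BPP98, HM98], which [ACHZ08] used to hide a path in a noisy lattice, and the moment computation uses Berman's idea of local nondeterminism [Ber73]. Theorem 11 carries this line of argument from paths to arbitrary signals.

**Organization.** Section 2 defines the benchmark and Section 3 the rule. Section 4 states the main results and compares the rule with nearest neighbor voting. Section 5 examines the adversary's power to add noise. Most proofs are in Appendix A. Appendix B, which can be read separately, treats random deformations.

## 2 Setup

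The instance space is the torus $\mathcal X=(\mathbb R/\mathbb Z)^D$ with the $\ell_\infty$ distance $d$. Closed balls are written $B(x,r)$ and Lebesgue measure is $\mathrm{vol}$. The marginal $\mu$ has a density between $1/\Lambda$ and $\Lambda$. Labels are $\pm1$, and the *bias* $\eta(x)=\mathbb E(Y\mid X=x)$ is any measurable function into $[-1,1]$. Its positive and negative parts are $\eta_+$ and $\eta_-$. We write $P_\eta$ for the law of $(X,Y)$.

A learning rule $A$, possibly randomized, turns $n\ge3$ independent draws from $P_\eta$ into a classifier $g:\mathcal X\to\{\pm1\}$. Its expected excess risk over the Bayes classifier is
$$\mathcal E_n(A,\eta)=\mathbb E\int|\eta|\,\mathbf 1[g\ne\operatorname{sign}\eta]\,d\mu .$$

Fix any $L>1$. A *deformation* is a bijection $\varphi$ of $\mathcal X$ such that $\varphi$ and $\varphi^{-1}$ are $L$-Lipschitz. The *orbit* of $\eta$ is
$$\mathcal O(\eta)=\{\sigma\cdot(m\eta)\circ\varphi\ :\ \sigma\in\{\pm1\},\ \ m:\mathcal X\to[0,1]\text{ measurable},\ \ \varphi\text{ a deformation}\}.$$
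Multiplying by $m$ replaces the label at $x$ by a fair coin with probability $1-m(x)$. Our benchmark is
$$\mathrm{opt}_n(\eta)=\inf_A\ \sup_{\eta'\in\mathcal O(\eta)}\mathcal E_n(A,\eta'),$$
where $A$ may depend on $\eta$, $\mu$ and $L$.

Throughout, $c$ and $C$ denote positive constants that depend only on $D,\Lambda,L$ and may change from line to line. A *dyadic* number is an integer power of $2$. The total mass of a measure $\pi$ is $\|\pi\|$.

## 3 The capped voting algorithm

A cube of level $j$ is one of the $2^{jD}$ half-open dyadic cubes of side $2^{-j}$. The algorithm uses the levels $0,\dots,J$, where
$$J=\lfloor D^{-1}\log_2(n/\log n)\rfloor .$$
These cubes form a tree whose leaves have volume between $(\log n)/n$ and $2^D(\log n)/n$. Let $\#_n(Q)$ be the number of training points in $Q$, and set
$$\tau(Q)=20\sqrt{(\#_n(Q)+\log n)\log n}.$$

> **Given** a training set $(x_1,y_1),\dots,(x_n,y_n)$, visit the cubes from the leaves upward.
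>
> - If $Q$ is a leaf, let $S(Q)=\sum_{x_i\in Q}y_i$. Otherwise let $S(Q)$ be the sum of $V(Q')$ over the children $Q'$ of $Q$.
> - Let $V(Q)$ be $S(Q)$ clipped to $[-\tau(Q),\tau(Q)]$. Call $Q$ *significant* if $|S(Q)|>\tau(Q)$.
>
> **To predict at** $x$:
>
> - Return $\operatorname{sign}S(Q)$ for the smallest significant cube $Q$ containing $x$.
> - If there is no such cube, return $+1$.

*Figure 1: The capped voting rule $g_n$.*

The rule uses no knowledge of $\eta$, $\mu$, $\Lambda$ or $L$. The tree has at most $2n$ nodes, and a prediction inspects $O(\log n)$ of them.

## 4 Hidden mass and rates of convergence

Adjoin to $\mathcal X$ a point $*$ at distance $1$ from all others. A *matching* for $\eta$ is a finite measure $\pi$ on pairs $(x,y)\ne(*,*)$ of points of $\mathcal X\cup\{*\}$ whose marginals, restricted to $\mathcal X$, satisfy
$$\pi_1\le\eta_+\mu,\qquad\pi_2\le\eta_-\mu .$$
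The *export* of a ball $B=B(z,r)$ is the mass of the pairs that have an end in $B$ and have length $d(x,y)>r$. A matching is *hidden* if
$$\text{the export of }B\text{ is at most }\sqrt{\mathrm{vol}(B)/n}\quad\text{for every ball }B\text{ of radius }0<r\le\tfrac12. \tag{1}$$
The *hidden mass* is
$$H_n(\eta)=\sup\{\|\pi\|:\ \pi\text{ is a hidden matching for }\eta\}.$$

If a ball of mass $p$ exports $p\gamma$, then (1) says that $p\gamma^2$ is at most of order $1/n$. In the language of [BDFM19], the exported signal has too little advantage to be noticed.

Taking $r=1/2$ in (1) shows that the pairs involving $*$ have mass at most $n^{-1/2}$. Matching the measure $|\eta|\mu/(\Lambda\sqrt n)$ to $*$ shows that
$$H_n(\eta)\ge\frac1{\Lambda\sqrt n}\int|\eta|\,d\mu. \tag{2}$$

### 4.1 Finite-sample bounds for every bias function

**Theorem 1 (Instance optimality).** *For every measurable $\eta$ and every $n\ge3$,*
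$$\sup_{\eta'\in\mathcal O(\eta)}\mathcal E_n(g_n,\eta')\ \le\ C(\log n)^{D/2+2}\,\mathrm{opt}_n(\eta).$$

In particular the bound holds for $\mathcal E_n(g_n,\eta)$. It also follows that $g_n$ is minimax, up to the same factor, over every class that is a union of orbits. The theorem is the combination of the next two.

**Theorem 2 (Upper bound).** *For every $\eta$ and every $\eta'\in\mathcal O(\eta)$,*
$$\mathcal E_n(g_n,\eta')\le C\sqrt{\log n}\;H_n(\eta).$$

**Theorem 3 (Lower bound).** *For every $\eta$,*
$$\mathrm{opt}_n(\eta)\ge c\,(\log n)^{-(D+3)/2}\,H_n(\eta).$$

Familiar rates can be read off from the hidden mass.

**Lemma 4.** *Let $F$ be a nonempty closed set containing $\{\eta>0\}$, and let $\rho(x)=d(x,F)$. For dyadic $r\le1/2$,*
$$H_n(\eta)\le\int_{\rho\le r}\eta_-\,d\mu+\frac C{\sqrt n}\Big(1+\sum_{t\text{ dyadic},\ r\le t\le1/2}t^{-D/2}\,\mu\{0<\rho\le3t\}\Big).$$

*Proof.* Take a hidden matching. The pairs involving $*$ contribute at most $n^{-1/2}$, and the pairs $(x,y)$ with $\rho(y)\le r$ contribute at most the integral. Any other pair has $t<\rho(y)\le2t$ for some $t$ in the sum, and so has length greater than $t$.

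Choose a maximal subset of $\{t<\rho\le2t\}$ with mutual distances greater than $t$. The balls of radius $t/2$ around its points are disjoint and lie in $\{0<\rho\le3t\}$, so it has at most $Ct^{-D}\mu\{0<\rho\le3t\}$ points. The balls of radius $t$ around them cover $\{t<\rho\le2t\}$. Apply (1) to each. ∎

For example, let $\eta$ be $\beta$-Hölder with $\beta\le1$, and let $\mu\{0<|\eta|\le u\}=O(u^\alpha)$ with $\alpha\beta\le D/2$. Take $F=\{\eta\ge0\}$; if this is empty then $H_n(\eta)\le n^{-1/2}$. We have $\eta_-=O(\rho^\beta)$ and $\mu\{0<\rho\le t\}=O(t^{\alpha\beta})$. The choice $r\asymp n^{-1/(2\beta+D)}$ gives
$$H_n(\eta)=O\big(n^{-\beta(1+\alpha)/(2\beta+D)}\log n\big).$$
Up to the logarithm, this is the minimax rate of [AT07]. So passing to orbits costs these classes only logarithmic factors.

**Other marginals.** The lower bound on the density can be removed if the adversary may also change the marginal. Let $f=\eta\,d\mu/d\mathrm{vol}$, and let the orbit consist of all distributions with marginal density at most $\Lambda$ whose corresponding function has the form $\sigma(mf)\circ\varphi$. Theorem 1 still holds. Indeed, $H_n$ depends only on $f$; the proof of Theorem 2, written in terms of $f$, uses only the upper bound on the density; and Theorem 3 applies to the uniform marginal with bias $f/\Lambda$. After rescaling, this covers every bounded, compactly supported density on $\mathbb R^D$.

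**Limits of the benchmark.** By (2) and Theorem 3, the benchmark does not register rates much faster than $n^{-1/2}$ for a fixed $\eta$. Nor does it reward smoothness of order above one, which deformations destroy. We do not know the best power of $\log n$ in Theorem 1.

### 4.2 A comparison with $k$-nearest neighbor and AKNN

Adapting $k$ to the query is not enough for Theorem 1. Recall that AKNN finds the smallest $k$ for which the average of the $k$ nearest labels exceeds $c_1\sqrt{\log(n/\delta)/k}$ in absolute value, and returns its sign. If there is no such $k$ it abstains, which counts as an error. We allow any $c_1\ge2$ and $0<\delta<1$.

**Theorem 5.** *Let $D\ge2$ and let $\mu$ be uniform. For infinitely many $n$ there is an $\eta$ with*
$$\sup_{\eta'\in\mathcal O(\eta)}\mathcal E_n(g_n,\eta')\le C\,n^{-\frac13-\frac1{3D}}(\log n)^{3/2}$$
*on which AKNN has expected excess risk at least $c\,n^{-1/3}$. The same lower bound holds for the majority vote of the $k(x)$ nearest neighbors, for every function $k(\cdot)$, even one chosen with knowledge of $\eta$.*

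These rules fail on $\eta$ itself, with no help from the adversary.

## 5 The role of added noise

One might hope to compete with a learner who faces no added noise. Define $\mathrm{opt}^\circ_n(\eta)$ like $\mathrm{opt}_n(\eta)$, but with $m\equiv1$. No rule can match this stronger benchmark in general.

**Theorem 6.** *Let $\mu$ be uniform. For all large $n$ there are two bias functions, each with $\mathrm{opt}_n^\circ\le Cn^{-1/2}((\log n)/n)^{1/D}$, such that every rule has expected excess risk at least $cn^{-1/2}$ on one of them.*

The obstruction comes from a noise level that varies greatly across the space. If the level is roughly constant, as with noise-free labels or uniformly random label flips, deformations alone suffice, up to an additive term of parametric size.

**Theorem 7.** *Let $D\ge2$, and suppose that $\gamma\le|\eta|\le2\gamma$ everywhere, for some $\gamma>0$. Then*
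$$\sup_{\eta'\in\mathcal O(\eta)}\mathcal E_n(g_n,\eta')\le C(\log n)^{3/2}\,\mathrm{opt}^\circ_n(\eta)+C\sqrt{(\log n)/n}.$$

## Appendix A: Analysis and proofs

### A.1 A large deviation bound

**Lemma 8.** *With probability at least $1-1/n$, every cube $Q$ of the tree satisfies*
$$\Big|\sum_{x_i\in Q}y_i-n\int_Q\eta\,d\mu\Big|\ \le\ \tau(Q)\ \le\ C\sqrt{n\,\mathrm{vol}(Q)\log n}.$$

*Proof.* Let $p=\mu(Q)$. By Bernstein's inequality, each of $\sum_{x_i\in Q}y_i$ and $\#_n(Q)$ is within $\sqrt{8np\log n}+6\log n$ of its mean, except with probability $2n^{-4}$. Over at most $2n$ cubes, the total failure probability is at most $8n^{-3}\le1/n$.

Since $\sqrt{8np\log n}\le np/2+4\log n$, the bound on the count gives
$$np\le2\#_n(Q)+20\log n,\qquad\#_n(Q)\le\tfrac32np+10\log n .$$
The first of these yields the left inequality, because $\sqrt{160}+6<20$. The second yields the right inequality, because $p\le\Lambda\,\mathrm{vol}(Q)$ and $n\,\mathrm{vol}(Q)\ge\log n$. ∎

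### A.2 Capped voting as optimization

The recursion of Figure 1 can be run with any leaf values $S(Q)=a(Q)$ and any caps $t(Q)>0$. A *labeling* gives each cube a value $h(Q)\in[-1,1]$. Let $Q^\uparrow$ be the parent of $Q$, with the convention $h(Q^\uparrow)=0$ at the root. Put
$$\Phi(h)=\sum_{Q\text{ leaf}}h(Q)a(Q)-\sum_Qt(Q)\,|h(Q)-h(Q^\uparrow)| .$$

**Lemma 9.** *The maximum of $\Phi$ is $\sum_Q(|S(Q)|-|V(Q)|)$. It is attained by taking $h(Q)=\operatorname{sign}S(Q)$ if $|S(Q)|>t(Q)$, and $h(Q)=h(Q^\uparrow)$ otherwise.*

*Proof.* Let $V$ be $S$ clipped to $[-t,t]$. For $b\in[-1,1]$,
$$\max_{|u|\le1}\big(uS-t|u-b|\big)=|S|-|V|+bV .$$
A maximizer is $u=\operatorname{sign}S$ if $|S|>t$, and $u=b$ otherwise. By induction from the leaves, given $h(Q^\uparrow)=b$, the terms of $\Phi$ belonging to $Q$ and its descendants have maximum
$$\sum_{Q'\subseteq Q}\big(|S(Q')|-|V(Q')|\big)+bV(Q).$$
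Take $b=0$ at the root. ∎

### A.3 Proof of Theorem 2

We first check that the hidden mass cannot grow much within an orbit.

**Lemma 10.** *If $\eta'\in\mathcal O(\eta)$, then $H_n(\eta')\le CH_n(\eta)$.*

*Proof.* A change of sign only exchanges the two ends of each pair, so let $\eta'=(m\eta)\circ\varphi$. Take a hidden matching $\pi'$ for $\eta'$. Let $\pi$ be its image under $\varphi$, applied to both ends, with $\varphi(*)=*$. Since $\varphi$ changes volumes by at most a factor $L^D$, we have $\pi_1\le C\eta_+\mu$ and $\pi_2\le C\eta_-\mu$.

A pair exported from $B(z,r)$ under $\pi$ comes from a pair of length greater than $r/L$ with an end in $B(\varphi^{-1}z,Lr)$. That ball is covered by $C$ balls of radius $r/L$, each of which satisfies (1) for $\pi'$. Hence $\pi/C$ is a hidden matching for $\eta$. ∎

It remains to show that $\mathcal E_n(g_n,\eta)\le C\sqrt{\log n}\,H_n(\eta)$ for every $\eta$. Failure of the event in Lemma 8 contributes at most $n^{-1}\int|\eta|\,d\mu$, which is at most $\Lambda H_n(\eta)$ by (2). From now on assume that the event holds.

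**From the sample to the population.** Regard a labeling as a function on $\mathcal X$ through its leaf values. Then $h=\sum_Q(h(Q)-h(Q^\uparrow))\mathbf 1_Q$, so Lemma 8 gives
$$\Big|\sum_iy_ih(x_i)-n\int h\eta\,d\mu\Big|\le\mathrm{pen}(h):=\sum_Q\tau(Q)\,|h(Q)-h(Q^\uparrow)| .$$
Let $\hat h$ be the maximizer in Lemma 9 for the empirical votes and the caps $\tau$. For every labeling $h$,
$$n\int\hat h\eta\,d\mu\ \ge\ \sum_iy_i\hat h(x_i)-\mathrm{pen}(\hat h)\ \ge\ \sum_iy_ih(x_i)-\mathrm{pen}(h)\ \ge\ n\int h\eta\,d\mu-2\,\mathrm{pen}(h).$$
The function $\hat h$ takes values in $\{-1,0,1\}$ and agrees with $g_n$ wherever it is nonzero. So the excess risk of $g_n$ is at most $\int(|\eta|-\hat h\eta)\,d\mu$.

Now let $S$ and $V$ refer to the recursion with
$$a(Q)=\int_Q\eta\,d\mu,\qquad t(Q)=C\sqrt{\mathrm{vol}(Q)(\log n)/n}\ \ge\ 2\tau(Q)/n .$$
Maximizing over $h$ by Lemma 9, we find that the excess risk is at most
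$$\int|\eta|\,d\mu-\sum_Q\big(|S(Q)|-|V(Q)|\big). \tag{3}$$

**Building a matching.** We work upward through the tree. Each cube $Q$ holds a part $\alpha$ of $\eta_+\mu$ and a part $\beta$ of $\eta_-\mu$, both carried by $Q$, with $\|\alpha\|-\|\beta\|=S(Q)$. A leaf holds the restrictions of these two measures. Any other cube holds what its children pass to it.

At $Q$, add $\alpha\otimes\beta/\max(\|\alpha\|,\|\beta\|)$ to the matching, or nothing if both measures vanish. This uses up the lighter measure and leaves mass $|S(Q)|$ of the heavier one. Scale that remainder down to mass $|V(Q)|$, pass it to the parent, and discard the rest. What the root passes on is matched to $*$.

Call the resulting matching $\pi$. The total discarded mass is the sum in (3). All other mass of $|\eta|\mu$ is an end of some pair. Therefore (3) is at most $2\|\pi\|$.

**Bounding exports.** Let $B$ be a ball of radius $r\le1/2$. If $r<2^{-J}$, then $\mathrm{vol}(B)\le C(\log n)/n$, and the export is at most
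$$\mu(B)\le C\sqrt{\mathrm{vol}(B)(\log n)/n}.$$
Otherwise choose $j\le J$ with $2^{-j}\le r<2^{1-j}$. A pair longer than $r$ is not formed inside a level-$j$ cube. So each of its ends in $\mathcal X$ was passed upward by the level-$j$ cube containing it. The ball meets at most $5^D$ such cubes $Q$, and each passes on at most $t(Q)$. The export again is at most $C\sqrt{\mathrm{vol}(B)(\log n)/n}$.

Thus $\pi/(C\sqrt{\log n})$ is hidden, and $\|\pi\|\le C\sqrt{\log n}\,H_n(\eta)$. ∎

### A.4 Proof of Theorem 3

We construct a random member of $\mathcal O(\eta)$ on which every rule has large average excess risk. We use the random field $w$ and Theorem 11 from Appendix B.

Let $\lambda=1-1/L$. If $v:\mathcal X\to\mathbb R^D$ is $\lambda$-Lipschitz, then $x\mapsto x+v(x)$ is a deformation. Indeed, its lift to $\mathbb R^D$ is a bijection by the contraction principle, commutes with integer translations, and multiplies distances by factors between $1-\lambda=1/L$ and $1+\lambda\le L$.

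Let $M=2^{j_0}$ be the least power of two with $M\ge128/\lambda$, and set
$$K=j_0+\lceil\log_2n\rceil,\qquad\epsilon=\frac\lambda{4\cdot3^DK}.$$
By (8), for any $j_0\le j\le K$, the field $w$ with parameters $(j,K,\epsilon)$ is $\lambda/2$-Lipschitz and bounded by $2^{-j}$.

**Step 1: one scale.** Take a hidden matching of mass at least $H_n(\eta)/2$. Sort its pairs by length into at most $K$ classes:

- the *far* class, with length greater than $2^{-j_0}$;
- class $j$, for $j_0\le j<K$, with length in $(2^{-j-1},2^{-j}]$;
- class $K$, with length at most $2^{-K}$.

Let $\pi$ be its restriction to the heaviest class, so that $\|\pi\|\ge H_n(\eta)/(2K)$. Let $j$ be the index of that class, with $j=j_0$ for the far class, and put $r=2^{-j}$.

Define $\zeta$ by $\zeta\mu=\pi_1-\pi_2$. We may take $\zeta=m\eta$ with $0\le m\le1$. Every ball $B$ of radius at most $r/2$ satisfies
$$\int_B|\zeta|\,d\mathrm{vol}\le2\Lambda\sqrt{\mathrm{vol}(B)/n}.$$
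For class $K$ this holds because $\mathrm{vol}(B)\le1/n$. For the other classes it follows from (1), since every pair with an end in $B$ is exported.

Consequently, any $\xi$ with $|\xi|\le\kappa|\zeta|$ satisfies hypothesis (9) of Theorem 11 with $a=4\Lambda^2\kappa^2/n$. Hypothesis (10) holds as well if we take
$$\kappa=cK^{-(D+1)/2}\le1$$
with $c$ small enough. It now suffices to prove that $\mathrm{opt}_n(\eta)\ge c\kappa\|\pi\|$.

**Step 2: one query.** Suppose the bias is $f_0+f$, with $f$ random as in Theorem 11. Fix $x_0\in\Omega$ and let $q_\pm=\mathbb Ef_\pm(x_0)$. If both are positive, let $\mathbb P_\pm$ be the laws of the sample obtained from the weights $W=f_\pm(x_0)/q_\pm$. Theorem 11 puts both within $1/4$ of the same law, so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. The expected loss at $x_0$ of any learned classifier $g$ is therefore
$$q_+\,\mathbb P_+\big(g(x_0)=-1\big)+q_-\,\mathbb P_-\big(g(x_0)=+1\big)\ \ge\ \tfrac12\min(q_+,q_-). \tag{4}$$
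This lower bound on the loss is trivial if either of $q_\pm$ is zero.

**Step 3: the far class.** Let $\xi=\kappa\zeta$, let $\varphi(x)=x+w(x)$, and let $\sigma$ be an independent fair sign. Then $\sigma\,\xi\circ\varphi\in\mathcal O(\eta)$. Apply Step 2 with $\Omega=\mathcal X$, $T=0$ and $f_0=0$. Here $q_+=q_-=\frac12\mathbb E|\xi(\varphi(x_0))|$. Integrating (4) shows that the average excess risk is at least
$$\tfrac14\,\mathbb E\int|\xi\circ\varphi|\,d\mu\ \ge\ c\int|\xi|\,d\mu\ \ge\ c\kappa\|\pi\| .$$

**Step 4: the other classes.** Now every pair lies in $\mathcal X^2$ and has length at most $r$. Put $R=Mr\le1$. The centers of the level-$j$ cubes fall into $M^D$ cosets of the lattice $R\mathbb Z^D$. For one of these cosets, with cubes $Q_i$ and centers $z_i$, the pairs whose first end lies in $\bigcup_iQ_i$ have mass at least $M^{-D}\|\pi\|$.

Let $\pi^i$ be the restriction of $\pi$ to pairs with first end in $Q_i$. Define $\xi$ by
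$$\xi\mu=\kappa\sum_i(\pi_1^i-\pi_2^i).$$
Then $|\xi|\le\kappa|\zeta|$, and $\xi$ again has the form $m\eta$. It vanishes outside the balls $B(z_i,2r)$, and
$$\int_{B(z_i,2r)}\xi_+\,d\mu=\int_{B(z_i,2r)}\xi_-\,d\mu=\kappa\|\pi^i\|. \tag{5}$$

We move each of these balls by its own random translation. Let
$$\chi_i(x)=\min\big\{1,\ (2-4d(x,z_i)/R)_+\big\}. \tag{6}$$
This function is $4/R$-Lipschitz and equals $1$ on $B(z_i,R/4)$. At most one $\chi_i$ is nonzero at any point. Let the $T_i$ be uniform on $[-8r,8r]^D$, independent of each other and of $w$, and set
$$\varphi(x)=x+w(x)+\sum_i\chi_i(x)T_i .$$
The sum has Lipschitz constant at most $64r/R\le\lambda/2$. So $\varphi$ is a deformation, and $\eta'=\xi\circ\varphi$ belongs to $\mathcal O(\eta)$.

No point moves by more than $9r$, so $\eta'$ vanishes outside the balls $\Omega_i=B(z_i,11r)$. On $\Omega_i$ we have $\eta'(x)=\xi(x+T_i+w(x))$. This depends only on $T_i$ and on the variables $U_Q$ of the field with $d(z_i,Q)<12r$. These families of variables are disjoint for different $i$, because $R\ge128r$.

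Fix $i$ and condition on the families of all other indices. This fixes $f_0=\eta'\mathbf 1_{\mathcal X\setminus\Omega_i}$ and does not change the law of $(T_i,w|_{\Omega_i})$. Step 2 therefore applies with $\Omega=\Omega_i$, $T=T_i$ and $\sigma=1$.

Let $x_0\in B(z_i,5r)$. Given $w$, the point $x_0+T_i+w(x_0)$ is uniform on a ball of radius $8r$ that contains $B(z_i,2r)$. By (5),
$$q_\pm\ge\frac{\kappa\|\pi^i\|}{\Lambda(16r)^D}.$$
Integrate (4) over $B(z_i,5r)$, which has mass at least $(10r)^D/\Lambda$, and sum over $i$. The average excess risk is at least $c\kappa\sum_i\|\pi^i\|\ge c\kappa\|\pi\|$. ∎

### A.5 Proof of Theorem 5

Let $b$ be a small dyadic number and $n=b^{-3D}$. Tile $\mathcal X$ with cubes of side $b$, and place an open cube of side $b^2$, an *island*, at the center of each. Let $\eta=-1$ on the islands and $\eta=\gamma:=2^{-D}n^{-1/3}$ elsewhere. The islands have total mass $b^D=n^{-1/3}$.

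Apply Lemma 4 with $F$ the complement of the islands and $r=n^{-1/D}$. Here $\mu\{0<\rho\le t\}\le2Dn^{-1/3}t/b^2$. Since $D\ge2$, we have $t^{1-D/2}n^{-1/2}\le r$ for all $t\ge r$. Hence
$$H_n(\eta)\le Cn^{-1/3}\,\frac r{b^2}\log n+Cn^{-1/2}\le Cn^{-\frac13-\frac1{3D}}\log n,$$
and Theorem 2 gives the upper bound.

Now fix $x\in F$. A ball of radius $u\in[2b,1/2]$ contains at least $(u/b)^D$ whole tiles. So islands fill at least a fraction $\gamma$ of it, and its average bias is at most $0$.

Let $u_k$ be the distance from $x$ to its $(k+1)$st nearest neighbor, with $u_n=1/2$. Given $u_k$, the sum of the $k$ nearest labels is distributed as a sum of $k$ independent signs whose mean $\theta_k\le\gamma$ is the average bias of $B(x,u_k)$.

The number of training points in $B(x,2b)$ has mean $\gamma^{-2}$, so with probability $1-o(1)$ it is at most $2\gamma^{-2}$. On that event $\theta_k\le\sqrt{2/k}$ for every $k$. For $k\le2\gamma^{-2}$ this follows from $\theta_k\le\gamma$. For larger $k$ we have $u_k>2b$, and so $\theta_k\le0$.

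Apply Hoeffding's inequality given $u_k$, and take a union bound over $k$. The probability that AKNN returns $+1$ at $x$ is at most
$$o(1)+n\exp\!\big(-(2\sqrt{\log n}-\sqrt2)^2/2\big)=o(1).$$

For a fixed $k$, a sum of $k$ fair signs is negative with probability at least $1/4$. By the Cauchy–Schwarz inequality, a sum of $k$ signs of mean $\theta$ is negative with probability at least $(1-\theta^2)^k/16$. This is at least $e^{-4}/16$ when $0\le\theta\le\min(1/2,\sqrt{2/k})$, and lowering $\theta$ only increases the probability.

So both rules err with probability bounded below, uniformly over $x\in F$. Their excess risk is at least $c\gamma$. ∎

### A.6 Proof of Theorem 6

Here and in the next proof we use a standard testing bound [Tsy09, Chapter 2]. Suppose two bias functions differ only on a set of mass $p$, on which both are at most $\theta$ in absolute value. The squared Hellinger distance between the laws of one observation is at most $C\theta^2p$. Hence, for large $n$,
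$$n\theta^2p\le4\Lambda\quad\Longrightarrow\quad\text{the two laws of the sample are at total variation distance at most }1-c. \tag{7}$$

Let $G$ be the half of the torus with first coordinate in $[0,1/2]$, and let $\gamma=n^{-1/2}$. Define $\eta^{(\pm)}$ to be $1$ on $G$ and $\pm\gamma$ elsewhere. By (7), every rule has excess risk at least $c\gamma$ on one of the two.

Now suppose the learner is told which of the two functions was deformed. The majority of all the labels reveals $\sigma$, except with probability $e^{-cn}$. So we may assume $\sigma=1$. For $\eta^{(+)}$, the constant prediction $+1$ is then optimal.

For $\eta^{(-)}$, use the grid whose side $t$ is the smallest dyadic number with $t^D\ge4(\log n)/n$. Predict $-1$ at $x$ exactly when every grid cube inside $B(x,2L^2t)$ contains a negative label.

If $\varphi(x)\in G$, there is a ball $B(y,Lt)\subseteq G$ with $d(y,\varphi(x))\le Lt$. The ball $B(\varphi^{-1}y,t)$ has no negative labels, contains a grid cube, and lies in $B(x,2L^2t)$. So the prediction at $x$ is correct.

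If $d(\varphi(x),G)>2L^3t$, the bias is negative throughout $B(x,2L^2t)$. Each grid cube there lacks a negative label with probability at most $n^{-2}$. So the prediction is wrong with probability at most $Cn^{-2}$.

The remaining points have mass at most $Ct$ and bias $-\gamma$. The total excess risk is at most $C\gamma t$. ∎

### A.7 Proof of Theorem 7

By Theorem 2, it suffices to show that $H_n(\eta)\le C(\log n)\,\mathrm{opt}_n^\circ(\eta)+Cn^{-1/2}$. Since $H_n(\eta)\le2\gamma$, we may assume that $n$ is large and $n\gamma^2\ge2^D$.

Let $R\le1/2$ be the largest dyadic number with $n\gamma^2R^D\le1$. Write $g^*=\operatorname{sign}\eta$ and
$$\omega(r)=\sup_{\|v\|_\infty\le r}\mathrm{vol}\{x:g^*(x+v)\ne g^*(x)\}.$$
Note that $\omega(kr)\le k\,\omega(r)$ for positive integers $k$. We compare both sides with $\gamma\,\omega(R)$.

**The benchmark is at least $c\gamma\,\omega(R)$.** Let $M$ be as in Section A.4. Choose $v$ with $\|v\|_\infty\le R/M$ such that $E=\{x:g^*(x+v)\ne g^*(x)\}$ has volume at least $\omega(R)/(2M)$. By averaging, there is a translate $\{z_i\}$ of $R\mathbb Z^D$ for which the balls $B(z_i,R/4)$ cover at least a fraction $2^{-D}$ of $E$.

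With $\chi_i$ as in (6), the maps $x\mapsto x+\sum_is_i\chi_i(x)v$, for $s_i\in\{0,1\}$, are deformations. Changing one $s_i$ changes the deformed bias only on $B(z_i,R/2)$, so (7) applies. It also reverses the Bayes label on $E\cap B(z_i,R/4)$. Averaging over independent fair bits $s_i$, as in Assouad's lemma, gives $\mathrm{opt}^\circ_n(\eta)\ge c\gamma\,\omega(R)$.

**The hidden mass is at most $C\gamma\,\omega(R)\log n+n^{-1/2}$.** Let $e(x,r)$ be the fraction of the volume of $B(x,r)$ on which $g^*\ne g^*(x)$. Then $\int e(x,r)\,dx\le\omega(r)$. Let $c_0=2^{-D-1}$, and let $r(x)$ be the smallest dyadic $r\ge R$ with $e(x,r)\ge c_0$, or $\infty$ if there is none.

Take a hidden matching and a pair $(x,y)\in\mathcal X^2$ in it. Let $r$ be the smallest dyadic number that is at least $\max(d(x,y),R)$. The two ends have opposite Bayes labels, and $B(x,r)\subseteq B(y,2r)$. So either $e(x,r)\ge1/2$ or $e(y,2r)\ge c_0$. It follows that one end $z$ satisfies
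$$r(z)\le2R\qquad\text{or}\qquad4R\le r(z)<4d(x,y).$$

By Markov's inequality, $\mathrm{vol}\{z:r(z)\le2R\}\le C\omega(R)$. So pairs of the first kind have mass at most $C\gamma\,\omega(R)$.

For the second kind, fix a dyadic $t\in[4R,1]$. If $r(z)=t$, then $e(z,t/2)<c_0\le e(z,t)$, so each label fills at least a fraction $c_0$ of $B(z,t)$. Hence $e(\cdot,2t)\ge2^{-D}c_0$ throughout $B(z,t)$. By the packing argument of Lemma 4, the set $\{z:r(z)=t\}$ is covered by at most $C\omega(2t)/t^D$ balls of radius $t/4$. The pairs in question are longer than $t/4$, so by (1) their mass is at most
$$\frac{C\omega(2t)}{\sqrt{nt^D}}\ \le\ \frac{C\omega(R)}{\sqrt{nR^D}}\Big(\frac tR\Big)^{1-D/2}\ \le\ C\gamma\,\omega(R).$$
There are $O(\log n)$ values of $t$. The pairs involving $*$ add at most $n^{-1/2}$. ∎

## Appendix B: Hiding a signal by a random deformation

### B.1 Formal statement

A known bias function $\xi$ can be told apart from pure noise once $n\int\xi^2d\mu$ is large. This can happen long before any ball has a significant average. For instance, let $\xi$ be the indicator of a very fine, evenly spread dust of volume $n^{-2/3}$. A learner who knows where the dust lies finds about $n^{1/3}$ training points in it, all positive. We show that a slight deformation removes this kind of information, whatever the shape of the signal.

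Fix integers $2\le j\le K$ and a number $0<\epsilon\le1/2$. For a dyadic cube $Q$ of level $\ell$, let $b_Q(x)=(1-2^\ell d(x,Q))_+$. Let the $U_Q$ be independent and uniform on $[-1,1]^D$, and define
$$w(x)=\epsilon\sum_{\ell=j}^K2^{-\ell}\sum_{Q\text{ of level }\ell}b_Q(x)\,U_Q .$$
Each term of $w$ is $\epsilon$-Lipschitz, and at most $3^D$ terms of each level are nonzero at any point. Therefore
$$\mathrm{Lip}(w)\le2\cdot3^D\epsilon K,\qquad\sup_x\|w(x)\|_\infty\le2\cdot3^D\epsilon\,2^{-j}. \tag{8}$$

**Theorem 11.** *There is a constant $c_*=c_*(D,\Lambda)>0$ with the following property. Let $M\ge4$, and let $\Omega\subseteq\mathcal X$ be a measurable set of diameter at most $M2^{-j}$. Suppose that $\xi:\mathcal X\to[-1,1]$ and $a>0$ satisfy*
$$\int_B|\xi|\,d\mathrm{vol}\le\sqrt{a\,\mathrm{vol}(B)}\quad\text{for all balls }B\text{ of radius at most }\epsilon2^{-j}, \tag{9}$$
$$n\Big(\|\xi\|_\infty^2\,2^{-KD}+aK(M/\epsilon)^D\Big)\le c_* . \tag{10}$$
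*Let $(\sigma,T)\in\{\pm1\}\times\mathbb R^D$ be random and independent of $w$, and put*
$$f(x)=\sigma\,\mathbf 1_\Omega(x)\,\xi\big(x+T+w(x)\big).$$
*Let $f_0$ be a fixed bias function that vanishes on $\Omega$. Fix $x_0\in\Omega$, and let $W\ge0$ be any function of $(\sigma,T,w(x_0))$ with $\mathbb EW=1$. Then*
$$\mathrm{TV}\Big(\mathbb E\big[W\,P_{f_0+f}^{\otimes n}\big],\ P_{f_0}^{\otimes n}\Big)\le\tfrac14 .$$

**Discussion.** Take $\Omega=\mathcal X$ and $W=1$, with $K$ and $1/\epsilon$ suitable multiples of $\log n$. The theorem then says that a random deformation of $\xi$ cannot be reliably distinguished from pure noise if
$$p\gamma^2\le\frac c{n(\log n)^{D+1}}$$
for every ball, where $p$ is the volume of the ball and $\gamma$ is the average of $|\xi|$ over it. The weight $W$ makes the conclusion survive conditioning on the displacement of one query point. This is what turns a bound on detection into a bound on classification.

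### B.2 Proof of Theorem 11

Define
$$u(\rho)=\begin{cases}\|\xi\|_\infty&\text{if }\rho<2^{1-K},\\[2pt]\sqrt{a\,\big(M/(\epsilon\rho)\big)^D}&\text{otherwise.}\end{cases}$$
For $x_1,\dots,x_k\in\Omega$, let $\rho_l=\min_{0\le i<l}d(x_l,x_i)$. We claim that
$$\mathbb E\Big[W\prod_{l=1}^k|f(x_l)|\Big]\le\prod_{l=1}^ku(\rho_l). \tag{11}$$

By induction, it is enough to show that the last factor $|f(x_k)|$ can be replaced by $u(\rho_k)$. This is immediate if $\rho_k<2^{1-K}$. Otherwise let $\ell$ be the smallest level in $[j,K]$ with $2^{1-\ell}\le\rho_k$. Then $2^{-\ell}\ge\rho_k/M$. For $\ell=j$ this follows from the bound on the diameter of $\Omega$. For $\ell>j$ it follows from minimality and $M\ge4$.

Let $Q$ be the level-$\ell$ cube containing $x_k$. We have $b_Q(x_k)=1$, while $b_Q$ vanishes at distance $2^{1-\ell}$ or more from $x_k$. So $U_Q$ affects none of $W,f(x_1),\dots,f(x_{k-1})$. Given all the other random variables, $x_k+T+w(x_k)$ is uniform on a ball of radius $\epsilon2^{-\ell}$. By (9), the conditional mean of $|f(x_k)|$ is at most
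$$\sqrt{a/(2\epsilon2^{-\ell})^D}\le u(\rho_k).$$
This proves (11).

Next, summing over dyadic annuli gives
$$I:=\sup_z\int u\big(d(x,z)\big)^2\,d\mu(x)\le C'\Big(\|\xi\|_\infty^2\,2^{-KD}+aK(M/\epsilon)^D\Big),$$
where $C'$ depends only on $D$ and $\Lambda$. Choose $c_*=1/(5C')$, so that $nI\le1/5$.

Let $F_k(x_1,\dots,x_k)=\mathbb E[W\prod_{l=1}^kf(x_l)]$, which vanishes outside $\Omega^k$. We have
$$u(\rho_l)^2\le\sum_{i=0}^{l-1}u\big(d(x_l,x_i)\big)^2 .$$
Squaring (11) and integrating over $x_k,x_{k-1},\dots,x_1$ in turn yields
$$\int F_k^2\,d\mu^{\otimes k}\le k!\,I^k .$$

Because $f_0$ vanishes wherever $f$ does not, the likelihood ratio of $P_{f_0+f}$ to $P_{f_0}$ is $1+yf(x)$. The likelihood ratio of the two laws in the theorem is therefore
$$\mathcal L=\mathbb E\Big[W\prod_{i=1}^n\big(1+y_if(x_i)\big)\Big]=1+\sum_{\emptyset\ne N\subseteq\{1,\dots,n\}}F_{|N|}\big((x_i)_{i\in N}\big)\prod_{i\in N}y_i .$$
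Under $P_{f_0}^{\otimes n}$, given the training points, the labels of those in $\Omega$ are independent fair signs. Hence the terms of this sum are orthogonal, and
$$\int(\mathcal L-1)^2\,dP_{f_0}^{\otimes n}\ \le\ \sum_{k=1}^n\binom nk k!\,I^k\ \le\ \sum_{k\ge1}(nI)^k\ \le\ \frac14 .$$
The total variation distance equals $\frac12\int|\mathcal L-1|\,dP_{f_0}^{\otimes n}$, which is at most $1/4$ by the Cauchy–Schwarz inequality. ∎
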